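\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathrm{D}_{\mathrm{KL}}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\mypar}[1]{\medskip\noindent\textbf{#1.}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\title{Factorization Mechanisms between the Local\\ and the Central Model of Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Edmonds, Nikolov, and Ullman (STOC 2020) showed that the approximate $\gamma_2$ norm of a workload of $k$ linear queries determines its sample complexity under non-interactive local differential privacy, up to logarithmic factors. We strengthen their theorem in two ways.
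\begin{itemize}
\item The same norm governs every one-round protocol built on shuffling, secure summation, or any other commutative and associative aggregation. If privacy must hold whenever $m\le n/2$ of the $n$ users are honest, then the optimal error is, up to logarithmic factors, $\min_{a}\{a+\gamma_2(W,a)/(\eps\sqrt{nm})\}$. The local model is the case $m=1$. For per-query error under concentrated privacy the formula is tight up to universal constants. The characterization also covers agnostic learning.
\item In the local model, we give a polynomial-time post-processing algorithm for the factorization mechanism. Supplied with a suitable strategy matrix, it reduces the gap to the optimal sample complexity from $\log k$ to any fixed positive power of $\log k$ at a constant loss in accuracy, and to $O(\log\log k)$ at an $O(\log\log k)$ loss in accuracy.
\end{itemize}
\end{abstract}

\section{Introduction}

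The cost of differential privacy~\cite{DMNS06} depends on whom the users trust. In the central model they hand their data to a curator. In the local model~\cite{KLNRS08} they trust nobody, and each user randomizes her own data. In between are protocols where users send their messages once, through a secure sum~\cite{DKMMN06,BIK17} or a shuffler~\cite{CSUZZ19}, and rely on enough of the other users being honest.

For the non-interactive local model, Edmonds, Nikolov, and Ullman~\cite{ENU20} determined the cost of every workload of linear queries up to logarithmic factors. Their answer is a matrix norm, and it is achieved by a factorization mechanism. A curator can do exponentially better than this mechanism on some workloads~\cite{HR10}. This leads to the question we study.
\begin{quotation}
\noindent\emph{How much must users trust each other before factorization mechanisms stop being optimal, and how close to optimal are they when there is no trust at all?}
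\end{quotation}

We give two answers.
\begin{enumerate}
\item Factorization mechanisms remain nearly optimal, for every workload and every accuracy, in all one-round protocols that tolerate the corruption of half of the users. The error depends on the number of users $n$ and the number of honest users $m$ essentially only through $nm$.
\item In the local model, the messages of a factorization mechanism can be decoded in polynomial time to come within doubly logarithmic factors of the best mechanism.
\end{enumerate}

\subsection{Background: Factorization Mechanisms and Aggregation}

\mypar{Linear Queries} A dataset is $X=(x_1,\dots,x_n)\in\X^n$, where $|\X|=N\ge2$. A query $q:\X\to\R$ has answer $q(X)=\frac1n\sum_i q(x_i)$. A workload of $k$ queries is a matrix $W\in\R^{k\times\X}$ with rows $w_1,\dots,w_k$. Subtracting a constant from a query does not change the problem. We therefore fix $x_0\in\X$ and \emph{assume that every query vanishes at $x_0$}. For queries with values in $[-1,1]$, this changes the norms below by at most $1$.

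\mypar{Factorization Mechanisms} Write $\|A\|_{1\to2}$ for the largest Euclidean norm of a column, $\|R\|_{2\to\infty}$ for that of a row, and $\|\cdot\|_{1\to\infty}$ for the largest absolute entry. Let
\[
\gamma_2(W,\alpha)=\min\{\|R\|_{2\to\infty}\|A\|_{1\to2}:\ \|W-RA\|_{1\to\infty}\le\alpha\}.
\]
A factorization mechanism answers the queries $A$ with noise and multiplies the result by $R$. The main theorem of~\cite{ENU20} states that, in the non-interactive local model with pure $\eps$-privacy,
\begin{equation}\label{eq:enu}
n=\Omega\big(\gamma_2(W,\alpha)^2/(\eps^2\alpha^2)\big)
\end{equation}
users are needed for some error $\alpha'=\Omega(\alpha/\log(1/\alpha))$, provided $\gamma_2(W,\alpha)$ is not too small. The mechanism has error $O(\alpha)$ with $O(\log k)$ times as many users.

\mypar{Aggregation Protocols} Each user sends one randomized message, taken from a commutative monoid, and the analyst learns the sum of the messages. Vector addition gives secure summation. Union of multisets gives the shuffle model, with no limit on the number of messages. The protocol is \emph{private with $m$ honest users} if the sum over any $m$ or more users is differentially private. For $m=1$ this is the local model. For shuffling and $m=n/2$ it is the robust shuffle model of~\cite{BCJM21}.

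\subsection{Our Results}

\subsubsection{Linear Queries with $m$ Honest Users}

\begin{theorem}[Informal]\label{thm:main}
Let $\eps\le1$, $m\le n/2$ and $0\le\delta\ll1/(nm)$. An aggregation protocol that is $(\eps,\delta)$-private with $m$ honest users and answers $W$ with $\ell_\infty$ error $\alpha$ must have
\[
nm=\Omega\left(\frac{\gamma_2(W,O(\alpha))^2}{\eps^2\alpha^2}\right).
\]
Conversely, a polynomial-time factorization mechanism has error $2\alpha$ once $nm$ exceeds $O(L\log 2k)\cdot\gamma_2(W,\alpha)^2/(\eps^2\alpha^2)$, where $L=\min\{m,\log(2/\delta),\log N\}$.
\end{theorem}

At $m=1$ this recovers~\eqref{eq:enu}, without the $\log(1/\alpha)$ loss and without the side condition. The main new content is the range $m>1$. There the error can be far below the sampling error $1/\sqrt n$, and a single user's message need not be private at all.

\begin{remark}
The logarithms come only from the maximum over queries and from the choice of privacy definition. For the largest root mean squared error of a query, under concentrated privacy, the bounds match up to universal constants for all $W$, $n$ and $m\le n/2$ (Corollary~\ref{cor:tight}). Moreover, the lower bound for $m=n/2$ survives an arbitrary trusted setup of correlated secret keys (Theorem~\ref{thm:setup}).
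\end{remark}

\begin{corollary}[Thresholds and marginals]\label{cor:apps}
In the setting of Theorem~\ref{thm:main}, let $\alpha$ be below an absolute constant. Threshold queries on $[T]$ require $nm=\Omega(\log^2T/(\eps\alpha)^2)$, and $w$-way marginals on $\{0,1\}^d$ require $nm\ge(d/w)^{\Omega(\sqrt w)}/(\eps\alpha)^2$, when $T$ and $d/w$ are large enough.
\end{corollary}

In the central model, the dependence is polynomial in $\log^*T$~\cite{KLMNS20} and in $d$~\cite{HR10}, respectively.

The closest earlier lower bounds for shuffling are those of Balcer et al.~\cite{BCJM21} and Cheu and Ullman~\cite{CU21}; see also~\cite{CY23} for several servers. They treat particular problems, such as parities and selection. The method of~\cite{CU21} needs a family of distributions that are all hard to tell from one common distribution. The certificates for $\gamma_2(W,\alpha)$ instead use a different base distribution for each query. To our knowledge, no characterization for all workloads and accuracies was known for robust shuffling or secure summation. Restrictions like ours are needed: central mechanisms can be emulated by two rounds of shuffling with an honest majority~\cite{BHNS20}, and, under cryptographic assumptions, by one round when nobody is corrupt~\cite{HIKR23}.

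\subsubsection{Agnostic Learning with $m$ Honest Users}

The bounds of Theorem~\ref{thm:main} also describe agnostic learning of any finite concept class, with the concept matrix in place of $W$ (Theorem~\ref{thm:learn}). The lower bound allows improper learners. The case $m=1$ is due to Edmonds, Nikolov, and Pitassi~\cite{ENP22}, with a $\log(1/\alpha)$ loss. The case of parities in the robust shuffle model is due to~\cite{CU21}.

\subsubsection{Efficient Post-Processing in the Local Model}

No bound in terms of $\gamma_2$ and $k$ alone can close the remaining $\log k$ gap. A histogram with $k$ bins and $k$ copies of one query both have norm $\Theta(1)$, yet only the first needs $\Omega(\log k)$ users~\cite{BS15}. We keep the randomizer of~\cite{ENU20} and replace multiplication by $R$ with a nonlinear algorithm.

\begin{theorem}[Informal]\label{thm:post}
Suppose that some non-interactive $\eps$-private local mechanism answers $W$ with $\ell_\infty$ error $\alpha$ using $n$ users. Then there is a matrix $A\in\R^{N\times N}$ such that, for every integer $t\ge1$, noisy answers to $A$ from $O(t(\log 3k)^{1/t})\cdot n$ users can be post-processed in polynomial time into answers with error $O(t\alpha)$.
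\end{theorem}

The guarantee of Theorem~\ref{thm:main} corresponds to $t=1$. For $t\approx\log\log k$, both losses are $O(\log\log k)$. The algorithm takes $A$ as an input. This matrix does not depend on the data, but we do not know how to find it in polynomial time. Related general results either lose the logarithm of the size of the class~\cite{CR25}, or concern Euclidean error and use inefficient estimators~\cite{Ney22}.

\subsection{Techniques}

\mypar{Lower bound for aggregation} We give half of the users the fixed input $x_0$, following the padding idea of~\cite{BCJM21,CU21}. The message of any other user, added to those of $m$ padded users, is then a local randomizer. These randomizers define one matrix $A$ that serves all queries and all base distributions, because the remaining users act only as post-processing. Disjoint groups of padded users make orthogonal contributions to the variance of the error, which produces the factor $\sqrt{nm}$. Disjoint groups were used for a single sum in~\cite{GKMW25}, and variance arguments for central mechanisms appear in~\cite{ENU20,NT24}. The matrix $R$ comes from the duality between moduli of continuity and affine estimators~\cite{Don94}.

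\mypar{Post-processing} We show that an accurate local mechanism yields, near every distribution, an approximate identity $W\approx KW+RA$. Here $K$ is a stochastic matrix of channel capacity $O(h)$, and $R$ is smaller by a factor $\sqrt h$ than in an ordinary factorization. The identity can be found by convex programming. Each round of the algorithm uses it to replace the queries by mixtures of lower capacity, over which a union bound is cheaper. The existence proof is related to convexified packing~\cite{AMST04} and to the compression of actions in~\cite{DV18}. The rounds resemble PAC-Bayesian chaining~\cite{AB07}. To choose where to localize, we use defensive forecasting~\cite{VTS05}, with no-regret learning in place of a fixed point computation (compare~\cite{HK07}).

\section{Preliminaries}

\subsection{Notation and duality}

The letters $c,C$ denote positive absolute constants, which may change from line to line. Let $\Delta$ be the set of distributions on $\X$, and let $e_x$ be the point mass at $x$. A \emph{strategy} is a matrix $A$ whose columns $a_x$, $x\in\X$, have $\|a_x\|_2\le1$. Any positive semidefinite $N\times N$ matrix with diagonal at most $1$ is the Gram matrix of a strategy with $N$ rows. Running times count arithmetic operations and draws from standard distributions, and may depend polynomially on the bit length of the input.

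\begin{lemma}\label{lem:dual}
Let $B$ be compact and convex, and suppose that $\ip{w,u}\le\beta+\gamma\|Au\|_2$ for all $u\in B$. Then some $r$ with $\|r\|_2\le\gamma$ satisfies $\ip{w,u}\le\beta+\ip{r,Au}$ for all $u\in B$.
\end{lemma}
\begin{proof}
The hypothesis is $\max_{u\in B}\min_{\|r\|_2\le\gamma}(\ip{w,u}-\ip{r,Au})\le\beta$. Apply the minimax theorem.
\end{proof}

\subsection{Differential privacy}

A randomized map is $(\eps,\delta)$-DP if its output laws $P,P'$ on datasets differing in one entry satisfy $P(S)\le e^\eps P'(S)+\delta$ for all events $S$. It is $\frac12\eps^2$-zCDP~\cite{BS16} if their R\'enyi divergence of each order $s>1$ is at most $s\eps^2/2$.

\begin{definition}
An \emph{aggregation protocol} consists of a measurable commutative monoid, a public random seed $\omega$, and randomizers $\M_1,\dots,\M_n$ from $\X$ to the monoid that are independent given $\omega$. Its output is a function of $(\omega,\sum_i\M_i(x_i))$. It is \emph{$(\eps,\delta,m)$-private} if $(\omega,\sum_{i\in H}\M_i(x_i))$ is $(\eps,\delta)$-DP for every $H\subseteq[n]$ with $|H|\ge m$. We define zCDP with $m$ honest users in the same way.
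\end{definition}

A non-interactive \emph{$\eps$-LDP} mechanism is one in which each message is $(\eps,0)$-DP given the seed, and the analyst sees all messages. Labelling each message by its sender and taking unions shows that this is the same as an $(\eps,0,1)$-private protocol.

\begin{lemma}[\cite{BBNS19}, as used in \cite{ENU20}]\label{lem:rand}
For $\eps\le1$ there is a polynomial-time $(\eps,0)$-DP randomizer that maps a vector $a$ with $\|a\|_2\le1$ to a vector $Y$ with $\E Y=a$ and $\E\exp\ip{r,Y-a}\le\exp(C\|r\|_2^2/\eps^2)$ for all $r$.
\end{lemma}

\subsection{Error}

A protocol with output $\hat w\in\R^k$ has \emph{$\ell_\infty$ error} and \emph{per-query error}, respectively,
\[
\max_X\E\max_v|\hat w_v-w_v(X)|\qquad\text{and}\qquad\max_X\max_v\big(\E(\hat w_v-w_v(X))^2\big)^{1/2}.
\]
Our bounds are stated in terms of
\[
\Phi=\min_{a\ge0}\Big\{a+\frac{\gamma_2(W,a)}{\eps\sqrt{nm}}\Big\}.
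\]

\section{Aggregation Protocols: Linear Queries}

We begin with the mechanism. We then bound how fast any statistic can respond to a change in the data, and turn that bound into a factorization.

\subsection{Distributed Factorization}

The protocol divides the noise among the users, as in~\cite{DKMMN06}.

\begin{theorem}\label{thm:upper}
Let $\eps\le1$, $0\le\delta<1$, $m\le n$, $a\ge0$, and $g=\gamma_2(W,a)/(\eps\sqrt{nm})$. There is a polynomial-time $(\eps,\delta,m)$-private protocol based on vector addition with per-query error at most $a+C\sqrt L\,g$ and $\ell_\infty$ error at most $a+C\sqrt{L\log2k}\,g$. For $\frac12\eps^2$-zCDP the same holds with $L=1$.
\end{theorem}
\begin{proof}
Take a strategy $A$ and a matrix $R$ with $\|W-RA\|_{1\to\infty}\le a$ and $\|R\|_{2\to\infty}=\gamma_2(W,a)$. They can be found by semidefinite programming~\cite{ENU20}. User $i$ sends $a_{x_i}+Z_i$, and the analyst applies $R/n$ to the sum. The bias of each answer is at most $a$.

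Let $Z_i\sim\mathcal N(0,\sigma^2I/m)$. Any $m$ users together add $\mathcal N(0,\sigma^2I)$ to a sum of sensitivity at most $2$. So $\sigma=2/\eps$ gives $\frac12\eps^2$-zCDP, and $\sigma=C\sqrt{\log(2/\delta)}/\eps$ gives $(\eps,\delta)$-DP~\cite{BS16}. Each answer has Gaussian noise of standard deviation at most $\sigma\gamma_2(W,a)/\sqrt{nm}$. Taking the maximum over the queries costs a factor $\sqrt{2\ln2k}$.

For the bound with $L=m$, use Lemma~\ref{lem:rand} instead. Each answer then has subgaussian noise with parameter $C\gamma_2(W,a)/(\eps\sqrt n)=C\sqrt m\,g$. The bound with $L=\log N$ is proved in Appendix~\ref{ap:noise}.
\end{proof}

Appendix~\ref{ap:noise} also implements the Gaussian protocol with a shuffler.

\subsection{Bounding the Response of a Statistic}

\begin{lemma}\label{lem:clip}
Let $\cR$ be an $(\eps,\delta)$-DP randomizer on $\X$ with $\eps\le3$ and $\delta\le1/2$, and let $\nu$ be the law of $\cR(x_0)$. The law of $\cR(x)$ can be written as $f_x\nu+\xi_x^+-\xi_x^-$, where $f_{x_0}=1$, $|f_x-1|\le7\eps$, and the measures $0\le\xi^+_x\le\cR(x)$ and $0\le\xi^-_x\le\nu$ have mass at most $\delta$. Also, the measure $\min\{\cR(x),\nu\}$ has mass at least $1/49$.
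\end{lemma}
\begin{proof}
Put $\xi_x^+=(\cR(x)-e^\eps\nu)_+$ and $\xi_x^-=(e^{-\eps}\nu-\cR(x))_+$. By privacy, their masses are at most $\delta$ and $e^{-\eps}\delta$. The measure $\cR(x)-\xi_x^++\xi_x^-$ lies between $e^{-\eps}\nu$ and $e^\eps\nu$, which defines $f_x$; note that $e^\eps-1\le7\eps$. Finally, $\min\{\cR(x),\nu\}\ge e^{-\eps}\nu-\xi_x^-$, which has mass at least $e^{-3}/2$.
\end{proof}

Fix a set $P$ of \emph{passive} users, and call the others \emph{active}. For $\lambda,\mu\in\Delta$ and $\tau\in[0,1]$, let
\begin{equation}\label{eq:path}
p_\tau=\tfrac14(e_{x_0}+\lambda+\mu)+\tfrac14\big((1-\tau)\lambda+\tau\mu\big).
\end{equation}
We write $\E_\tau$ for the expectation when the passive users hold $x_0$ and the active users hold independent samples from $p_\tau$.

\begin{lemma}\label{lem:key}
Consider an $(\eps,\delta,m)$-private protocol with $\eps\le3$, $\delta\le1/2$ and $m\le n/2$, and let $|P|\ge n/2$. There is a strategy $A$ with $a_{x_0}=0$, depending only on the randomizers and on $P$, with the following property. Let $\lambda,\mu\in\Delta$, let $q$ be a query with $q(x_0)=0$, and let $\hat q$ be a real function of the analyst's view. If $\E_\tau(\hat q-q(X))^2\le\alpha^2$ for all $\tau$, then
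\[
\E_1\hat q-\E_0\hat q\le C\alpha\sqrt{nm}\,\big(\eps\|A(\mu-\lambda)\|_2+\sqrt\delta\big).
\]
For $\frac12\eps^2$-zCDP with $\eps\le1$, the same holds without the term $\sqrt\delta$.
\end{lemma}
\begin{proof}
\emph{The strategy.} Choose $J=\lfloor n/(2m)\rfloor\ge n/(4m)$ disjoint sets $P_1,\dots,P_J\subseteq P$ of size $m$. Assign each active user $i$ an index $j(i)\in[J]$, using each index at most $2m$ times. Let
\[
\cR_i(x)=\Big(\omega,\ \M_i(x)+\sum_{i'\in P_{j(i)}}\M_{i'}(x_0)\Big).
\]
This randomizer is $(\eps,\delta)$-DP. Let $\nu_i$, $f_{i,x}$ and $\xi^\pm_{i,x}$ be given by Lemma~\ref{lem:clip}, and define $A$ by
\begin{equation}\label{eq:gram}
\ip{a_x,a_y}=\frac1{49\eps^2n}\sum_{i\text{ active}}\int(f_{i,x}-1)(f_{i,y}-1)\,d\nu_i .
\end{equation}

\emph{Splitting the variance.} Fix $\tau$, drop it from the notation $\E_\tau$, and put $Z=\hat q-q(X)$. Let $B_j$ consist of the inputs and messages of $P_j$ and of the active users with index $j$. Given $\omega$, the $B_j$ are independent. Hence the variables $\E[Z\mid B_j,\omega]-\E[Z\mid\omega]$ are the projections of $Z$ onto mutually orthogonal subspaces. Their $L_2$ norms $\sigma_j$ therefore satisfy $\sum_j\sigma_j^2\le\alpha^2$, and so
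\begin{equation}\label{eq:var}
\sum_{i\text{ active}}\sigma_{j(i)}^2\le2m\alpha^2 .
\end{equation}

\emph{One active user.} Fix an active $i$, and write $\sigma=\sigma_{j(i)}$ and $U=\cR_i(x_i)$. Let $O$ consist of the inputs and messages of the users outside $\{i\}\cup P_{j(i)}$. The variable
\[
Z+q(x_i)/n=\hat q-\tfrac1n\textstyle\sum_{i'\ne i}q(x_{i'})
\]
is a function of $(U,O)$, and $O$ is independent of $(x_i,U)$ given $\omega$. Integrating out $O$ gives a function $\psi$ with
\begin{equation}\label{eq:psi}
\E[Z\mid x_i,U]-\E[Z\mid\omega]=\psi(U)-q(x_i)/n .
\end{equation}
Since $x_i$ is independent of $\omega$ and of the other inputs, $\E[\hat q\mid x_i=x]$ equals $\E\psi(\cR_i(x))$ plus a constant, for all $x$ in the support of $p_\tau$.

For such $x$, let $d(x)$ be the norm of $\psi-q(x)/n$ in $L_2(\cR_i(x))$. The pair $(x_i,U)$ is a function of $(B_{j(i)},\omega)$, so~\eqref{eq:psi} and Jensen's inequality give $\sum_xp_\tau(x)d(x)^2\le\sigma^2$. Put $u=\mu-\lambda$. As $p_\tau(x_0)\ge1/4$ and $|u|\le4p_\tau$,
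\begin{equation}\label{eq:d}
\|\psi\|_{L_2(\nu_i)}=d(x_0)\le2\sigma,\qquad\sum_x|u(x)|\,d(x)\le4\sigma .
\end{equation}
The triangle inequality in $L_2(\min\{\cR_i(x),\nu_i\})$ gives $|q(x)|/n\le7(d(x)+d(x_0))$. Thus $\psi$ has norm at most $8(d(x)+d(x_0))$ in $L_2(\cR_i(x))$. By Cauchy--Schwarz,
\[
\Big|\int\psi\,d(\xi^+_{i,x}-\xi^-_{i,x})\Big|\le9\sqrt\delta\,(d(x)+d(x_0)).
\]
Using $\sum_xu(x)=0$, $\|u\|_1\le2$ and~\eqref{eq:d}, we conclude that
\begin{equation}\label{eq:one}
\sum_xu(x)\,\E[\hat q\mid x_i=x]\le2\sigma\Big\|\sum_xu(x)(f_{i,x}-1)\Big\|_{L_2(\nu_i)}+72\sqrt\delta\,\sigma .
\end{equation}

\emph{Summing.} The function $\tau\mapsto\E_\tau\hat q$ is a polynomial. Its derivative is one quarter of the sum, over active $i$, of the left side of~\eqref{eq:one}. By Cauchy--Schwarz, \eqref{eq:gram} and~\eqref{eq:var}, that sum is at most
\[
\alpha\sqrt{2m}\,\big(14\eps\sqrt n\,\|Au\|_2+72\sqrt{\delta n}\big).
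\]
Integrating over $\tau$ proves the lemma.

Under zCDP, take $f_{i,x}$ to be the density of $\cR_i(x)$ with respect to $\nu_i$, and $\xi^\pm_{i,x}=0$. The bound on the divergence of order $2$ gives $\int(f_{i,x}-1)^2d\nu_i\le e^{\eps^2}-1\le49\eps^2$. So~\eqref{eq:gram} still defines a strategy, and~\eqref{eq:one} holds without its last term.
\end{proof}

\subsection{The Lower Bound}

\begin{theorem}[Formal version of the lower bound in Theorem~\ref{thm:main}]\label{thm:lower}
Let $\eps\le1$, $m\le n/2$ and $\delta\le c/(nm)$. If an $(\eps,\delta,m)$-private protocol for $W$ has per-query error or $\ell_\infty$ error at most $\alpha$, then
\[
\gamma_2(W,C\alpha)\le C\alpha\eps\sqrt{nm}.
\]
In particular $\alpha=\Omega(\Phi)$. The same holds for per-query error under $\frac12\eps^2$-zCDP.
\end{theorem}
\begin{proof}
We first reduce $\ell_\infty$ error to per-query error. Run three independent copies of the protocol, in the product monoid, and output coordinatewise medians. The result is $(3\eps,3\delta,m)$-private. If $z_1,z_2,z_3$ are the three errors on one query, the square of their median is at most $\sum_{i<j}|z_i||z_j|$, which has expectation at most $3\alpha^2$. So it is enough to treat per-query error with $\eps\le3$.

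Apply Lemma~\ref{lem:key} with $n'=\lfloor n/2\rfloor\ge n/3$ active users, $q=w_v$ and $\hat q=\hat w_v$. The bias of $\hat w_v$ is at most $\alpha$ on every dataset, so
\[
\E_1\hat w_v-\E_0\hat w_v\ge\frac{n'}{4n}\ip{w_v,\mu-\lambda}-2\alpha .
\]
Since $\delta nm\le1$, it follows that
\[
\ip{w_v,u}\le C\alpha+C\alpha\eps\sqrt{nm}\,\|Au\|_2\qquad\text{for all }u\in\Delta-\Delta .
\]
Lemma~\ref{lem:dual} gives $r_v$ with $\|r_v\|_2\le C\alpha\eps\sqrt{nm}$ and $\ip{w_v-A^\top r_v,u}\le C\alpha$ on $\Delta-\Delta$. Taking $u=\pm(e_x-e_{x_0})$ yields $|w_v(x)-\ip{r_v,a_x}|\le C\alpha$. The strategy $A$ is the same for every $v$, so the matrix with rows $r_v$ completes the factorization.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} prove Theorem~\ref{thm:main}, and also the following.

\begin{corollary}\label{cor:tight}
For every $W$, $\eps\le1$ and $m\le n/2$, the optimal per-query error under $\frac12\eps^2$-zCDP with $m$ honest users is $\Theta(\Phi)$. For $m=1$ the same is true under pure $\eps$-privacy.
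\end{corollary}

In a \emph{protocol with setup}, a dealer draws keys for the users and the analyst from an arbitrary joint distribution, independently of the data. Each user sends the analyst a function of her input and her key. The protocol is $(\eps,\delta)$-private if, for every $H$ with $|H|\ge n/2$, the messages of $H$ together with all keys held outside $H$ are $(\eps,\delta)$-DP.

\begin{theorem}\label{thm:setup}
Let $\eps\le1$, $n\ge2$ and $\delta\le c/n^2$. If an $(\eps,\delta)$-private protocol with setup has per-query or $\ell_\infty$ error at most $\alpha$, then $\gamma_2(W,C\alpha)\le C\alpha\eps n$.
\end{theorem}
\begin{proof}
In the proof of Lemma~\ref{lem:key}, let $\cR_i$ be the view just described for $H=P\cup\{i\}$, and let $O$ consist of the inputs of the other active users. Then $Z+q(x_i)/n$ is a function of $(U,O)$, and $O$ is independent of $(x_i,U)$. Define $\psi$ by~\eqref{eq:psi} without the term $\E[Z\mid\omega]$. Then~\eqref{eq:one} holds with $\sigma=\alpha$, and so the lemma holds with $n$ in place of $m$. The proof of Theorem~\ref{thm:lower} is unchanged.
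\end{proof}

\subsection{Applications of the Lower Bound}

It is shown in~\cite[Section~3.6]{ENU20} that, for an absolute constant $a>0$, the threshold matrix has $\gamma_2(W,a)=\Omega(\log T)$ and the marginal matrix has $\gamma_2(W,a)\ge(d/w)^{\Omega(\sqrt w)}$. Our normalization lowers these by at most $1$. Since $\gamma_2(W,\cdot)$ is non-increasing, Theorem~\ref{thm:lower} with $C\alpha\le a$ gives Corollary~\ref{cor:apps}.

\section{Aggregation Protocols: PAC Learning}

Let $\cC\subseteq\{\pm1\}^{\mathcal Z}$ be a class of $k$ concepts on a finite set, and let $D$ be the matrix whose rows are the concepts. Users hold independent samples from a distribution on $\X=\mathcal Z\times\{\pm1\}$. The loss of a hypothesis $h$ is $\Pr[h(z)\ne y]$. Call $h$ \emph{good} if its loss exceeds the least loss in $\cC$ by at most $\alpha$. A protocol \emph{$\alpha$-learns} $\cC$ if, under every distribution, it outputs a good hypothesis with probability at least $2/3$.

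\begin{theorem}\label{thm:learn}
Let $\eps\le1$, $m\le n/2$ and $\delta\le c/(nm)$. There is an $(\eps,\delta,m)$-private protocol that $C\alpha$-learns $\cC$ whenever
\[
n\ge\frac{\log2k}{\alpha^2}\quad\text{and}\quad nm\ge\frac{L\log 2k\cdot\gamma_2(D,\alpha)^2}{\eps^2\alpha^2}.
\]
Every $(\eps,\delta,m)$-private protocol that $\alpha$-learns $\cC$ satisfies $\gamma_2(D,320\alpha)-1\le C\alpha\eps\sqrt{nm}$.
\end{theorem}
\begin{proof}
The queries $(z,y)\mapsto yh(z)$, $h\in\cC$, have matrix $(D,-D)$, whose approximate norm equals that of $D$. Theorem~\ref{thm:upper} does not use our normalization. Together with Hoeffding's inequality, it estimates all losses with expected $\ell_\infty$ error $O(\alpha)$. Output the concept with the least estimate, and apply Markov's inequality.

For the lower bound we flip labels, as in~\cite{ENP22}. Add to $\X$ a symbol $x_0$ that stands for a fixed point of $\mathcal Z$ with a fresh uniform label. This preserves privacy. Given $u\in\R^{\mathcal Z}$ with $\|u\|_1\le1$, let $\mu$ put mass $|u_z|$ on $(z,\operatorname{sign}u_z)$ and the rest on $x_0$. Let $\lambda$ be $\mu$ with the labels flipped. With $p_\tau$ as in~\eqref{eq:path}, let $\bar p_\tau=\frac1{20}p_\tau+\frac{19}{20}e_{x_0}$.

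Any hypothesis $h$ has loss $\frac12-\ip{h,u}/160$ under $\bar p_1$ and $\frac12+\ip{h,u}/160$ under $\bar p_0$. Its two excess losses add up to $o(u)/160$, where $o(u)=\max_{g,g'\in\cC}\ip{g-g',u}$. Suppose that $o(u)>320\alpha$. Then no hypothesis is good for both distributions. So the indicator $\hat q$ that the output is good for $\bar p_1$ has mean at least $2/3$ under $\bar p_1$ and at most $1/3$ under $\bar p_0$.

To sample from $\bar p_\tau$, make each user passive with probability $19/20$. By Markov's inequality, $|P|<n/2$ with probability at most $1/10$. For every other $P$, apply Lemma~\ref{lem:key} with $q=0$ and second moment bound $1$. Let $A$ be the strategy whose Gram matrix is the average of the resulting Gram matrices. By Jensen's inequality,
\[
\tfrac13\le\tfrac1{10}+C\sqrt{nm}\,\big(\eps\|Bu\|_2+\sqrt\delta\big),
\]
where $B$ has columns $a_{(z,1)}-a_{(z,-1)}$, of norm at most $2$. Hence $o(u)>320\alpha$ implies $C\eps\sqrt{nm}\,\|Bu\|_2\ge1$. Scaling $u$ down shows that
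\[
o(u)\le320\alpha+C\alpha\eps\sqrt{nm}\,\|Bu\|_2\qquad\text{whenever }\|u\|_1\le1 .
\]
Fix $g_0\in\cC$ and apply Lemma~\ref{lem:dual} on the $\ell_1$ ball to each $g-g_0$. This approximates the matrix with rows $g-g_0$ within $320\alpha$ by a factorization of norm $C\alpha\eps\sqrt{nm}$. Adding $g_0$ back to every row increases the norm by at most $1$.
\end{proof}

\section{Non-Interactive Local DP: Efficient Post-Processing}

This section proves Theorem~\ref{thm:post}. Throughout, $\eps\le1$, and we assume that some non-interactive $\eps$-LDP mechanism with $n$ users has $\ell_\infty$ error at most $\alpha>0$. Put $S=3\eps\sqrt n$. We first extract a family of factorizations from this mechanism, and then use them in an algorithm.

\subsection{Local Factorizations}

\begin{definition}
Fix a strategy $A$. A \emph{$(\beta,\gamma,H)$-factorization at $p\in\Delta$} consists of a row-stochastic $k\times k$ matrix $K$ with rows $K_v$, a distribution $\rho$ on $[k]$ with entries at least $1/(2k)$, and vectors $r_{v,s}$ for $v\in[k]$ and $s\in\{\pm1\}$. They must satisfy $\KL(K_v\|\rho)\le H$, $\|r_{v,s}\|_2\le\gamma$, and
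\begin{equation}\label{eq:loc}
s\ip{w_v-K_vW,\ \mu-p}\le\beta+\ip{r_{v,s},A(\mu-p)}\qquad\text{for all }\mu\in\Delta .
\end{equation}
A \emph{terminal} $(\beta,\gamma)$-factorization is the same with $K=0$ and no $\rho$.
\end{definition}

It suffices to impose~\eqref{eq:loc} at the $N$ point masses. So these conditions form a convex program of polynomial size. If it is feasible, the ellipsoid method finds in polynomial time a solution whose parameters are at most doubled.

\begin{lemma}\label{lem:local}
There is a strategy $A$ such that, at every $p\in\Delta$, there are a terminal $(49\alpha,49\alpha S)$-factorization and, for every $h\ge1$, a $(49\alpha,49\alpha S/\sqrt h,7h)$-factorization.
\end{lemma}
\begin{proof}
Let $T(\mu)$ be the law of the transcript on $n$ independent samples from $\mu$. Appendix~\ref{ap:sample} shows that the output then satisfies $\E\|\hat w-W\mu\|_\infty\le\alpha':=7\alpha$.

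Let $\nu_i$ be the law of $(\omega,\M_i(x_0))$, and let $f_{i,x}\in[e^{-\eps},e^\eps]$ be the density of $(\omega,\M_i(x))$ with respect to it. Define a strategy by
\[
\ip{a_x,a_y}=\frac1{n(e^\eps-1)^2}\sum_i\int(f_{i,x}-1)(f_{i,y}-1)\,d\nu_i .
\]
As in~\cite{ENU20}, we bound each user's KL-divergence by the $\chi^2$-divergence to get
\begin{equation}\label{eq:kl}
\KL(T(\mu)\|T(p))\le e^\eps(e^\eps-1)^2n\|A(\mu-p)\|_2^2\le S^2\|A(\mu-p)\|_2^2 .
\end{equation}

Fix $p$ and $h$, and let $B=\{\mu\in\Delta:S^2\|A(\mu-p)\|_2^2\le h\}$. Consider the game in which the minimizer chooses $(K,\rho)$, the maximizer chooses $v\in[k]$ and $\mu,\mu'\in B$, and the payoff is
\[
\frac{\ip{w_v-K_vW,\ \mu-\mu'}}{\alpha'}+\frac{\KL(K_v\|\rho)}h .
\]
The payoff is continuous and convex on the minimizer's compact convex set. By the minimax theorem, some $(K,\rho)$ guarantees payoff $7$ if every finitely supported mixed strategy has a reply with expected payoff at most $7$. Since $B$ is convex and the payoff is affine in $(\mu,\mu')$, such a strategy amounts to a random $V\sim\pi$ and one pair $(\mu_v,\mu'_v)$ for each $v$.

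Given $V$, run the mechanism independently on $\mu_V$ and on $\mu'_V$. Let $T$ be the pair of transcripts, and let $\hat z$ be the difference of the two outputs. Draw $V'$ afresh from the conditional law of $V$ given $T$. Let $K_v$ be the law of $V'$ given $V=v$ (arbitrary if $\pi_v=0$), and let $\rho$ be the average of $\pi$ and the uniform distribution. Then $V'\sim\pi$, and by data processing and~\eqref{eq:kl},
\[
\E\,\KL(K_V\|\rho)\le I(V;V')+\ln2\le I(V;T)+\ln 2\le2h+\ln2\le3h .
\]
Next, $\E\|\hat z-W(\mu_V-\mu_V')\|_\infty\le2\alpha'$. Also $\E\hat z_V=\E\hat z_{V'}$, because $(V,T)$ and $(V',T)$ have the same law. Therefore
\[
\E\ip{w_V-K_VW,\ \mu_V-\mu'_V}=\E\ip{w_V-w_{V'},\ \mu_V-\mu'_V}\le4\alpha' ,
\]
and the expected payoff is at most $7$.

Take $(K,\rho)$ that guarantees payoff $7$. Choosing $\mu=\mu'$ shows that $\KL(K_v\|\rho)\le7h$. Choosing one of the two points to be $p$ shows that
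\begin{equation}\label{eq:ball}
|\ip{w_v-K_vW,\ \mu-p}|\le7\alpha'\qquad\text{for all }\mu\in B .
\end{equation}
For $h=1$, \eqref{eq:ball} also holds with $K=0$. Indeed, Pinsker's inequality shows that $T(\mu)$ and $T(p)$ have common mass at least $1-1/\sqrt2$, so $(1-1/\sqrt2)\|W(\mu-p)\|_\infty\le2\alpha'$.

Finally, any $\mu\in\Delta$ can be moved toward $p$ until it enters $B$. So the left side of~\eqref{eq:ball} is at most $7\alpha'+7\alpha'S\|A(\mu-p)\|_2/\sqrt h$ on all of $\Delta$. Lemma~\ref{lem:dual}, applied on $\Delta-p$ for each sign, gives the vectors $r_{v,s}$.
\end{proof}

\subsection{The Algorithm}

Fix the strategy of Lemma~\ref{lem:local} and an integer $t\ge1$. Set $\beta=98\alpha$, $b=\lceil n(\ln3k)^{1/t}\rceil$ and $J=\lceil2S^2\ln N\rceil$. For $0\le\ell\le t$ set
\[
h_\ell=(\ln3k)^{1-\ell/t},\qquad H_\ell=14h_\ell,\qquad\gamma_\ell=\beta S/\sqrt{h_\ell},\qquad\sigma_\ell=C\gamma_\ell/\eps ,
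\]
with $C$ large enough. There are $n'\ge2tb$ users, and each applies Lemma~\ref{lem:rand} to $a_{x_i}$. The analyst reads the messages in a uniformly random order, in $t$ rounds of $b$ messages. These rounds involve no further communication.

In round $\ell$, ``the factorization at $p$'' means the $(\beta,\gamma_\ell,H_\ell)$-factorization found by the ellipsoid method if $\ell<t$, and the terminal $(\beta,\gamma_t)$-factorization if $\ell=t$. Let $\rho^0$ be uniform. Round $\ell$ uses the step size $\eta=\sigma_\ell^{-1}\sqrt{(H_{\ell-1}+1)/b}$, and does the following for $i=1,\dots,b$.
\begin{enumerate}
\item Form the distribution $\varphi_i(v,s)\propto\rho^{\ell-1}_v\exp\big(\eta\sum_{i'<i}\hat g_{i'}(v,s)\big)$.
\item Run multiplicative weights on $\X$ for $J$ steps. When it plays $p^{ij}\in\Delta$, compute the factorization $(K^{ij},\rho^{ij},r^{ij})$ at $p^{ij}$, and give it the gain vector $A^\top\E_{(v,s)\sim\varphi_i}r^{ij}_{v,s}$.
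\item Read the next message $Y_i$, and set $\hat g_i(v,s)=\frac1J\sum_j\ip{r^{ij}_{v,s},\,Y_i-Ap^{ij}}$.
\end{enumerate}
Let $K^\ell$, $\rho^\ell$ and $c^\ell$ be the averages over all $i,j$ of $K^{ij}$, $\rho^{ij}$ and $(I-K^{ij})Wp^{ij}$. Put $P^0=I$ and $P^\ell=K^1\cdots K^\ell$. The output is $\sum_{\ell=1}^tP^{\ell-1}c^\ell$.

\begin{theorem}[Formal version of Theorem~\ref{thm:post}]
This mechanism is non-interactive and $\eps$-LDP, and its $\ell_\infty$ error is $O(t\alpha)$. Given $W,A,n,\eps,\alpha$ and $t$, it runs in time polynomial in $n'$, $k$ and $N$.
\end{theorem}
\begin{proof}
Privacy follows from Lemma~\ref{lem:rand}. The analyst solves $tbJ$ convex programs, which gives the running time.

Let $\mu$ be the empirical distribution of the dataset, and let $z^\ell=(I-K^\ell)W\mu-c^\ell$. Since $K^t=0$, we have $\sum_\ell P^{\ell-1}(I-K^\ell)=I$. So the error vector is $\sum_\ell P^{\ell-1}z^\ell$, and it suffices to show that $\E\|P^{\ell-1}z^\ell\|_\infty=O(\beta)$ for each $\ell$.

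Every row $\pi$ of $P^{\ell-1}$ satisfies
\begin{equation}\label{eq:cap}
\KL(\pi\|\rho^{\ell-1})\le H_{\ell-1}.
\end{equation}
For $\ell=1$ the left side is $\ln k$. For $\ell>1$, $\pi$ is a mixture of rows of $K^{\ell-1}$, and~\eqref{eq:cap} follows from the joint convexity of the divergence.

Fix the round $\ell$, and write $\sigma=\sigma_\ell$. Condition on the senders and contents of all messages read before $Y_i$, and let $\mu_i$ be the empirical distribution of the users not yet read. The conditional mean of $\hat g_i(v,s)$ is
\[
g_i(v,s)=\tfrac1J\textstyle\sum_j\ip{r^{ij}_{v,s},\,A(\mu_i-p^{ij})}.
\]
We have $|g_i|\le2\gamma_\ell\le\sigma$. By Lemma~\ref{lem:rand} and Hoeffding's lemma, the conditional mean of $e^{\theta(\hat g_i-g_i)}$ is at most $e^{\theta^2\sigma^2/2}$ for all real $\theta$.

Multiplicative weights has regret at most $\gamma\sqrt{2J\ln N}$ against every distribution, on any sequence of gain vectors in $[-\gamma,\gamma]^N$~\cite[Theorem~2.2]{CL06}. Applied to $\mu_i$, this gives $\E_{\varphi_i}g_i\le\gamma_\ell\sqrt{2\ln N/J}\le\beta$. By Hoeffding's lemma again, the conditional mean of $\E_{\varphi_i}e^{\eta\hat g_i}$ is at most $e^{\eta\beta+\eta^2\sigma^2}$.

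Put $\hat G=\sum_i\hat g_i$ and $G=\sum_ig_i$. Let $\bar\rho$ be the product of $\rho^{\ell-1}$ and a uniform sign; it is determined before the round starts. The definition of $\varphi_i$ gives $\E_{\bar\rho}e^{\eta\hat G}=\prod_i\E_{\varphi_i}e^{\eta\hat g_i}$. Hence
\[
\E\,\E_{\bar\rho}e^{\eta\hat G}\le e^{b\eta\beta+b\eta^2\sigma^2},\qquad\E\,\E_{\bar\rho}e^{\eta(G-\hat G)}\le e^{b\eta^2\sigma^2}.
\]
With $G^*(v)=\max_sG(v,s)$, Cauchy--Schwarz yields
\[
\E\,\E_{\rho^{\ell-1}}e^{\eta G^*/2}\le2e^{b\eta\beta/2+b\eta^2\sigma^2}.
\]
Now use the inequality $\E_\pi F\le\KL(\pi\|\rho)+\ln\E_\rho e^F$, together with~\eqref{eq:cap} and Jensen's inequality. With the maximum taken over the rows of $P^{\ell-1}$, we get
\begin{equation}\label{eq:pb}
\E\max_\pi\frac{\E_\pi G^*}b\le\beta+2\eta\sigma^2+\frac{2(H_{\ell-1}+1)}{\eta b}=\beta+O\Big(\beta\sqrt{\frac{nh_{\ell-1}}{bh_\ell}}\Big)=O(\beta).
\end{equation}

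Apply~\eqref{eq:loc} at $p^{ij}$ to $\mu_i$, and average over $i$ and $j$. This gives
\[
|z^\ell_v|\le\beta+\frac{G^*(v)}b+\frac2b\sum_i\|W(\mu_i-\mu)\|_\infty .
\]
Here $\mu_i$ is the empirical distribution of a uniformly random set of at least $n'/2\ge n$ users, so $\E\|A(\mu_i-\mu)\|_2^2\le1/n$. The terminal factorization at $\mu$ then gives $\E\|W(\mu_i-\mu)\|_\infty\le\beta+\beta S/\sqrt n\le4\beta$. Combined with~\eqref{eq:pb}, this shows that $\E\|P^{\ell-1}z^\ell\|_\infty=O(\beta)$.
\end{proof}

\appendix
\section{Noise for Pure Privacy and for Shuffling}\label{ap:noise}

\mypar{Pure privacy} In the central model, pure and approximate privacy differ by factors polylogarithmic in $k$ and $N$~\cite{NTZ13}. Here the noise must also be divisible among the users.

Let $\theta=N^{-2}$. For each pair $\{x,x'\}$ with $a_x\ne a_{x'}$, let $u_{xx'}$ be a unit vector parallel to $a_x-a_{x'}$. In addition to $\mathcal N(0,\sigma^2I/m)$, each user adds $\sigma\zeta u_{xx'}$ for every such pair, where each $\zeta$ is an independent sum of $\mathrm{Poisson}(\theta/m)$ standard Laplace variables.

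Changing $x$ to $x'$ shifts the sum by at most $2$ along $u_{xx'}$. The noise of $m$ users is $\sigma(g+\zeta')u_{xx'}$ plus an independent vector, where $g$ is standard normal and $\zeta'$ is a sum of $\mathrm{Poisson}(\theta)$ Laplace variables. The density of $g+\zeta'$ is $f=e^{-\theta}\phi+f_1$, where $\phi$ is the normal density and $f_1$ collects the terms with at least one Laplace summand. Thus $|f_1'|\le f_1$, and the term with exactly one summand gives $f_1(z)\ge c\theta e^{-|z|}$.

Let $z_0=C\sqrt{\log N}$. For $|z|\le z_0$ we have $|\phi'|\le z_0\phi$. For $|z|>z_0$ we have $|\phi'(z)|\le c\theta e^{-|z|}\le f_1(z)$. So $\ln f$ is $(z_0+2)$-Lipschitz, and $\sigma=2(z_0+2)/\eps$ gives $(\eps,0)$-DP.

The extra noise of all $n$ users has expected squared norm at most $\binom N2\cdot2\sigma^2\theta n/m\le\sigma^2n/m$. It therefore adds at most $\sigma\gamma_2(W,a)/\sqrt{nm}$ to either error. This completes the proof of Theorem~\ref{thm:upper}.

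\mypar{Shuffling} Let $\delta>0$, and let $y_i$ be the message of user $i$ in the Gaussian protocol with parameters $(\eps,\delta/2)$. For each coordinate $j$, she gives the shuffler $\mathrm{Poisson}(\kappa(y_{ij}+B)_+)$ copies of the symbol $j$. Choose $B$ so that all $y_{ij}\ge-B$, except with probability $\delta/10$. The counts produced by a set $H$ are then within total variation $\delta/10$ of a post-processing of $\sum_{i\in H}y_i$. So the protocol is $(\eps,\delta,m)$-private. The analyst divides each count by $\kappa$ and subtracts $nB$. This recovers $\sum_iy_i$ with a mean squared error that tends to $0$ as $B$ and $\kappa/B$ grow.

\section{From Datasets to Distributions}\label{ap:sample}

Let an $\eps$-LDP mechanism with $\eps\le1$ have $\ell_\infty$ error $\alpha$, and draw the $x_i$ independently from $\mu$. Given the seed, $\M_i(x)\ge e^{-\eps}\M_i(x_0)$ as measures. So user $i$ may ignore her input with probability $e^{-\eps}$ without changing the law of her message. Let $I$ be the set of users who do so, and let $\Xi=\frac1n\sum_{i\in I}W(e_{x_i}-\mu)$.

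Write the error on the dataset as $\Theta-\Xi$. Then $\Theta$ is a function of $I$, the transcript and the inputs outside $I$, and $\Xi$ has mean zero given these. Jensen's inequality gives $\E\|\Theta\|_\infty\le\alpha$, and hence $\E\|\Xi\|_\infty\le2\alpha$. If $\hat\mu$ is the empirical distribution, then $\E[\Xi\mid X]=e^{-\eps}W(\hat\mu-\mu)$. So $\E\|W(\hat\mu-\mu)\|_\infty\le2e\alpha$, and $\E\|\hat w-W\mu\|_\infty\le(1+2e)\alpha\le7\alpha$.

\end{document}
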